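\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\given}{\,|\,}
\newcommand{\zv}{\boldsymbol{z}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\allowdisplaybreaks

\title{Cluster Deletion and the Compound Poisson Representation\\ of Mixed Poisson Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The size dependent species sampling models of Zhou, Favaro and Walker rest on one theorem: a Poisson process mixed by a completely random measure consists of a Poisson number of independent and identically distributed clusters. This paper proves the theorem by deleting a single cluster. The identity $kP(K=k)=cP(K=k-1)$ for a Poisson variable of mean $c$ gives a one-step recursion in the number of clusters, and the solution of the recursion is the law of the whole process. No transform, uniqueness theorem, or marking theorem is used, and finite and infinite L\'evy measures are handled by the same lines. We then recover the frequency of frequencies distribution and the partition probabilities, and give elementary proofs of the known asymptotics of the generalized negative binomial process.
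\end{abstract}

\section{Introduction}

Words in a text, reads in a sequencing experiment, and records in a survey all fall into classes, and such data are often summarized by the number of classes of each size \citep{good1953}. \citet{zhou2017} model them by giving each potential class a random weight, taken from a completely random measure, and a Poisson count with that weight as its mean. There may be infinitely many potential classes, but only those with positive counts are seen. The main result of that paper, its Theorem~1, describes what is seen: the number of classes is Poisson, and their sizes and labels are independent and identically distributed (iid). The likelihood and the sampling algorithms of the model are derived from this fact.

The theorem is usually obtained by computing two Laplace transforms and matching them, or by quoting the marking theorem for Poisson processes, whose usual proof is a transform computation of the same kind. We instead compare the probability of seeing $l$ clusters with that of seeing $l-1$. The comparison is linear in the L\'evy measure, so it can be made on finite pieces of that measure and added up. Classes with zero count contribute nothing to it, so they never have to be summed out. The device is the classical one of size biasing, and Section~\ref{sec:related} describes its sources.

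The paper is arranged as follows. Section~\ref{sec:pre} fixes notation. Section~\ref{sec:model} states the theorem and its corollaries and compares the proof with earlier ones. Section~\ref{sec:gnbp} treats the generalized negative binomial process, and Section~\ref{sec:conclusion} concludes. The proof of the theorem is the first item of Appendix~\ref{app:proofs} and depends only on the definitions.

\subsection{Notation and preliminaries}\label{sec:pre}

\textbf{Frequency of frequencies.} For a finite population divided into clusters, $M_i$ is the number of clusters of size $i$, and $\mathcal M=(M_1,M_2,\ldots)$ is the frequency of frequencies (FoF) vector. The population has $L=\sum_iM_i$ clusters and $N=\sum_i iM_i$ individuals. We write $e_i$ for the $i$th unit vector, $\one(\cdot)$ for an indicator, and $(x)_n=x(x+1)\cdots(x+n-1)$.

\medskip\noindent\textbf{Completely random measures.} Let $G_0$ be a finite continuous measure on a complete separable metric space $\Omega$, with $\gamma_0=G_0(\Omega)>0$ and $g_0=G_0/\gamma_0$. Let $\rho$ be a nonzero measure on $(0,\infty)$, and put $\nu(dr\,d\omega)=\rho(dr)G_0(d\omega)$. The standing assumption is
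\begin{equation}\label{eq:lambda}
\lambda:=\gamma_0\int_0^\infty(1-e^{-r})\rho(dr)<\infty ,
\end{equation}
or equivalently $\int\min\{1,r\}\rho(dr)<\infty$.

The completely random measure $G$ with L\'evy measure $\nu$ is constructed in the usual way \citep{kingman1967,kingman1993}. Write $\nu=\sum_b\nu_b$ as a finite or countable sum of measures with masses $c_b\in(0,\infty)$, for instance by cutting the $r$ axis at $1,1/2,1/3,\ldots$. Independently for each \emph{block} $b$, draw $K_b\sim\mbox{Poisson}(c_b)$ and then $K_b$ iid atoms $(r_{bk},\omega_{bk})\sim\nu_b/c_b$. Set
\[
G=\sum_b\sum_{k=1}^{K_b}r_{bk}\delta_{\omega_{bk}} .
\]
This is the draw $G=\sum_kr_k\delta_{\omega_k}$ of \citet[Section 1.1]{zhou2017}, written so that it also makes sense when $\nu$ has infinite mass. It agrees with their description by Laplace transforms, since averaging over each block gives $\E[e^{-\int\phi\,dG}]=\exp\{-\int(1-e^{-r\phi(\omega)})\,\nu(dr\,d\omega)\}$ for measurable $\phi\ge0$. In particular $\E[e^{-G(\Omega)}]=e^{-\lambda}$, so $G(\Omega)$ would be infinite almost surely without \eqref{eq:lambda}. The proof below does not use this formula.

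\section{Cluster structure of a mixed Poisson process}\label{sec:model}

\subsection{Structure of the model}

Given the atoms, draw independent counts $n_{bk}\sim\mbox{Poisson}(r_{bk})$. The $G$ mixed Poisson process and its number of clusters are
\[
X=\sum_b\sum_{k=1}^{K_b}n_{bk}\delta_{\omega_{bk}},\qquad
L=\sum_bL_b,\qquad L_b=\sum_{k=1}^{K_b}\one(n_{bk}>0).
\]
Thus block $b$ consists of $K_b$ iid triples $(r_{bk},\omega_{bk},n_{bk})$. We regard $X$ as a random element of the space of $\{0,1,\ldots,\infty\}$-valued measures on $\Omega$, with the $\sigma$-field generated by the evaluations $X(A)$. We do not assume in advance that $L$ is finite. Define
\begin{equation}\label{eq:lambdaj}
\lambda_j=\gamma_0\int_0^\infty\frac{r^je^{-r}}{j!}\,\rho(dr),\quad j\ge1,
\qquad\mbox{so that}\qquad\sum_{j\ge1}\lambda_j=\lambda .
\end{equation}

\subsection{Properties of the model}

The following is Theorem~1 of \citet{zhou2017}, as an identity between laws of random measures.

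\begin{thm}[Compound Poisson Process]\label{thm:main}
Let $Y_k=n_k\delta_{\omega_k}$, $k\ge1$, where the $n_k$ and $\omega_k$ are independent of each other and of the model, $\omega_k\sim g_0$, and
\[
P(n_k=j)=\frac{\lambda_j}{\lambda}=\frac{\int_0^\infty r^je^{-r}\rho(dr)}{j!\int_0^\infty(1-e^{-r})\rho(dr)},\qquad j\ge1 .
\]
Then for every integer $l\ge0$ and every measurable set $B$ of measures,
\begin{equation}\label{eq:main}
P(L=l,\ X\in B)=e^{-\lambda}\frac{\lambda^l}{l!}\,P(Y_1+\cdots+Y_l\in B).
\end{equation}
That is, $L\sim\mathrm{Poisson}(\lambda)$, and given $L=l$ the process $X$ is distributed as $\sum_{k=1}^ln_k\delta_{\omega_k}$.
\end{thm}

The proof consists of establishing, for measurable $f\ge0$, the deletion identity
\begin{equation}\label{eq:delete}
\E[L\,f(L,X)]=\lambda\,\E[f(L+1,X+Y_1)]
\end{equation}
and iterating it. The identity says that weighting a draw by its number of clusters has the same effect as adding one independent cluster.

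By \eqref{eq:main}, the L\'evy measure of $X$ is $\sum_j\lambda_j\delta_j(dn)g_0(d\omega)$. The FoF distribution and the exchangeable cluster probability function (ECPF) of \citet{zhou2017} also follow at once. All proofs for this section are in Appendix~\ref{app:proofs}.

\begin{cor}[Frequency of Frequencies Distribution]\label{cor:fof}
The $M_i$ are independent, with $M_i\sim\mathrm{Poisson}(\lambda_i)$. Consequently, for $f\ge0$,
\begin{equation}\label{eq:deletei}
\E[M_if(\mathcal M)]=\lambda_i\,\E[f(\mathcal M+e_i)] .
\end{equation}
\end{cor}

\begin{cor}[Cluster Probabilities and Prediction Rule]\label{cor:ecpf}
List the individuals in uniformly random order. The probability that $N=n$ and that the clusters form a given partition $\zv$ of $\{1,\ldots,n\}$, with sizes $n_1,\ldots,n_l$, is
\[
p(\zv,n)=\frac{e^{-\lambda}}{n!}\prod_{k=1}^ln_k!\,\lambda_{n_k}.
\]
Given $n$ and the partition of the other individuals, an individual joins a cluster of size $j$ with weight $(j+1)\lambda_{j+1}/\lambda_j$ and starts a new cluster with weight $\lambda_1$.
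\end{cor}

\subsection{Related work}\label{sec:related}

Theorem~\ref{thm:main} appears in \citet{zhou2013}, \citet{zhou2014} and \citet{zhou2017}. The proof in the last of these combines the transforms of a Poisson process and of $G$, expands the exponent in a series, computes the transform of a compound Poisson process, and identifies the two laws by uniqueness of transforms. It is written for one set $A$ at a time, and equality of processes requires the same computation for several disjoint sets. The formula for the L\'evy measure of a subordinated process \citep[Theorem 30.1]{sato1999} is a general form of this computation.

A second route regards the counts as marks on the atoms of $G$ and keeps the atoms with positive marks. \citet{broderick2018} argue in this way for general count distributions, and \citet{james2002} develops a related Poisson calculus. This is quick once the marking and restriction theorems are granted, but those theorems then carry the whole argument. The textbook proofs of the marking theorem again go through Laplace functionals \citep[Chapter 5 of each]{kingman1993,last2017}. One can avoid transforms by a binomial summation over the empty atoms when $\nu$ is finite. The infinite case then needs a second step, in which $\nu$ is truncated and the resulting laws are passed to the limit.

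The proof given here needs the ratio of two consecutive Poisson probabilities, the symmetry of iid variables, and Tonelli's theorem. It has no transform to invert, no summation over empty atoms, and no limit of approximating laws. It produces the joint law \eqref{eq:main} directly, with the finiteness of $L$ and the constant $e^{-\lambda}$ as by-products. This is the sense in which it is simpler.

The ideas behind it are not ours. The relation $\E[Kf(K)]=c\,\E[f(K+1)]$ is the basis of the Poisson approximation method of \citet{chen1975}. Identity \eqref{eq:delete} is a special case of the equation of \citet{mecke1967}, which characterizes Poisson processes; see \citet[Theorem 4.1]{last2017}, where the equation is also turned into a recursion for probabilities. \citet{arratia2019} survey the size biasing of independent sums and compound Poisson laws, and the recursion of \citet{panjer1981} is a close relative. We quote none of these results. Our contribution is the arrangement: biasing by the number of \emph{occupied} atoms proves the theorem in one step from the construction of $G$. We have not seen the theorem proved this way, although the argument may be familiar to specialists.

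Neither the product form of $\nu$ nor the Poisson law of the counts matters to the proof. If an atom $(r,\omega)$ receives count $j$ with probability $h(j\given r,\omega)$, and $\lambda=\int[1-h(0\given r,\omega)]\,\nu(dr\,d\omega)$ is positive and finite, the same lines give \eqref{eq:main}. The iid pairs $(n_k,\omega_k)$ then have law $\lambda^{-1}\int_rh(j\given r,\omega)\,\nu(dr\,d\omega)$, $j\ge1$.

\section{Generalized negative binomial process}\label{sec:gnbp}

Let $G$ be the generalized gamma process of \citet{brix1999}, with
\[
\rho(dr)=\frac{r^{-a-1}e^{-r(1-p)/p}}{\Gamma(1-a)}\,dr,\qquad a<1,\quad 0<p<1 .
\]
Then $X$ is the generalized negative binomial process, and \eqref{eq:lambdaj} gives
\[
\lambda_i=\mu_ip^i,\qquad\mu_i=\theta\,\frac{\Gamma(i-a)}{\Gamma(1-a)\,i!},\qquad\theta=\gamma_0p^{-a}.
\]
Write $l_{(n)}$ and $M_{i,n}$ for $L$ and $M_i$ conditioned on $N=n$.

\begin{cor}[Large $n$ Asymptotics]\label{cor:asym}
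Fix $\gamma_0$, $a$, $p$ and $i$. As $n\to\infty$, the limits in Table~\ref{tab:asym} hold in distribution.
\end{cor}

\begin{table}[h]
\caption{Limits of the number of clusters and of the number of clusters of size $i$.}\label{tab:asym}
\begin{center}
\begin{tabular}{ccc}
Discount & All clusters & Clusters of size $i$\\[1mm]\hline\hline\\[-3mm]
$0<a<1$ & $l_{(n)}\to1+\mbox{Poisson}(\theta/a)$ & $M_{i,n}\to\mbox{Poisson}(\mu_i)$\\[2mm]
$a=0$ & $l_{(n)}/\log n\to\theta$ & $M_{i,n}\to\mbox{Poisson}(\mu_i)$\\[2mm]
$a<0$ & $l_{(n)}/n^{-a/(1-a)}\to\theta^{1/(1-a)}/(-a)$ & $M_{i,n}\to\mbox{Poisson}(\mu_i)$
\end{tabular}
\end{center}
\end{table}

These limits are known. The case $a=0$ goes back to \citet{ewens1972} and \citet{korwar1973}. \citet{zhou2017} treat $0<a<1$ with stable densities and negative integer $a$ with hypergeometric functions. \citet{dolera2021} cover all $a<0$ with the asymptotics of Wright's function. The case $0<a<1$ also belongs to the convergent regime of \citet{barbour2005} and \citet{stufler2018}.

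Appendices~\ref{app:l} and~\ref{app:m} prove the whole table using no asymptotic formula beyond $\Gamma(x+s)/\Gamma(x)\sim x^s$. For $0<a<1$ we combine \eqref{eq:deletei} with the splitting at $n/2$ that is standard for heavy tails; \citet{barbour2005} also work from a recursion of this type. For $a<0$ we condition on the number of atoms of $G$, which is the mixture representation of \citet[Theorem 2]{dolera2021}.

\section{Conclusions}\label{sec:conclusion}

The compound Poisson representation of a completely random measure mixed Poisson process follows from what happens when one cluster is deleted. Deletion can be checked on a Poisson number of iid atoms, it adds over independent blocks, and it determines the law by recursion. Applied to clusters of a given size, it also shortens the asymptotic analysis of the generalized negative binomial process.

\appendix
\numberwithin{equation}{section}

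\section{Proofs}\label{app:proofs}

\begin{proof}[Proof for Theorem~\ref{thm:main}]
Fix a block $b$, and let $(r',\omega',n')$ be a spare triple for this block, independent of the model. Given $K_b=k$, the $k$ triples of the block play symmetric roles. Deleting the last one leaves the model with $K_b=k-1$, and the deleted triple acts as the spare. Since $kP(K_b=k)=c_bP(K_b=k-1)$, for measurable $f\ge0$ we get
\begin{align*}
\E[L_b\,f(L,X)]
&=\sum_{k\ge1}kP(K_b=k)\,\E\big[\one(n'>0)\,f(L+1,X+n'\delta_{\omega'})\,\big|\,K_b=k-1\big]\\
&=c_b\,\E\big[\one(n'>0)\,f(L+1,X+n'\delta_{\omega'})\big]\\
&=\sum_{j\ge1}\int\frac{r^je^{-r}}{j!}\,\E[f(L+1,X+j\delta_\omega)]\,\nu_b(dr\,d\omega).
\end{align*}
All terms are nonnegative, so we may sum over $b$. This replaces $L_b$ by $L$ and $\nu_b$ by $\rho\times G_0$, and by \eqref{eq:lambdaj} the result is \eqref{eq:delete}.

Taking $f=1$ in \eqref{eq:delete} gives $\E[L]=\lambda$, so $L$ is finite almost surely. Taking for $f$ the indicator of $\{l\}\times B$, with $l\ge1$, gives
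\[
P(L=l,\ X\in B)=\frac{\lambda}{l}\,P(L=l-1,\ X+Y_1\in B).
\]
Apply this $l$ times, conditioning at each step on the $Y$'s already added. Since $X=0$ when $L=0$,
\[
P(L=l,\ X\in B)=\frac{\lambda^l}{l!}\,P(L=0)\,P(Y_1+\cdots+Y_l\in B).
\]
With $B$ the whole space these probabilities sum to one, so $P(L=0)=e^{-\lambda}$.
\end{proof}

\begin{proof}[Proof for Corollary~\ref{cor:fof}]
As $G_0$ is continuous, the locations are almost surely distinct, both in the model and in $Y_1+\cdots+Y_l$. So the cluster sizes are the masses of the atoms of $X$. By Theorem~\ref{thm:main}, for $m=(m_i)$ with $\sum_im_i=l<\infty$,
\begin{equation}\label{eq:pm}
P(\mathcal M=m)=e^{-\lambda}\frac{\lambda^l}{l!}\cdot l!\prod_i\frac{(\lambda_i/\lambda)^{m_i}}{m_i!}=\prod_ie^{-\lambda_i}\frac{\lambda_i^{m_i}}{m_i!}.
\end{equation}
Hence $m_iP(\mathcal M=m)=\lambda_iP(\mathcal M=m-e_i)$, which is \eqref{eq:deletei}.
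\end{proof}

\begin{proof}[Proof for Corollary~\ref{cor:ecpf}]
The $n!/\prod_i[(i!)^{m_i}m_i!]$ partitions of $\{1,\ldots,n\}$ with FoF vector $m$ are equally likely. Dividing \eqref{eq:pm} by their number gives $p(\zv,n)$. The prediction weights are the factors by which $\prod_kn_k!\,\lambda_{n_k}$ changes when the individual is inserted.
\end{proof}

\section{Large $n$ asymptotics for $l_{(n)}$}\label{app:l}

This appendix and the next prove Corollary~\ref{cor:asym}. By \eqref{eq:pm}, the law of $\mathcal M$ given $N=n$ is proportional to $\prod_i\mu_i^{m_i}/m_i!$ on $\{m:\sum_iim_i=n\}$. Its normalizing constant is
\[
h_n=e^{\lambda}p^{-n}P(N=n),\qquad\mbox{and}\qquad\sum_{n\ge0}h_nx^n=\exp\Big\{\sum_{i\ge1}\mu_ix^i\Big\}.
\]
In each case we find the limit of $l_{(n)}$ and also show, for use in Appendix~\ref{app:m}, that
\begin{equation}\label{eq:ratio}
h_{n-1}/h_n\to1 .
\end{equation}

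\medskip\noindent\textbf{The case $0<a<1$.} The binomial series gives $\sum_i\mu_i=\theta/a$. Let $M_i^*\sim\mbox{Poisson}(\mu_i)$ be independent, and put $L^*=\sum_iM_i^*\sim\mbox{Poisson}(\theta/a)$ and $N^*=\sum_iiM_i^*$, which is finite almost surely. Then $l_{(n)}$ has the law of $L^*$ given $N^*=n$, and $q_n:=P(N^*=n)=e^{-\theta/a}h_n$.

Put $u_i=i\mu_i$ for $i\ge1$ and $u_i=0$ for $i\le0$, so that $u_i\sim\theta i^{-a}/\Gamma(1-a)$ as $i\to\infty$. Identity \eqref{eq:deletei} holds for the $M_i^*$ with $\mu_i$ in place of $\lambda_i$. Multiplying it by $i$ and summing over $i$ gives
\begin{equation}\label{eq:rec}
nq_n=\E[u_{n-N^*}],\qquad nP(L^*=l+1,\,N^*=n)=\E[u_{n-N^*}\one(L^*=l)].
\end{equation}
By bounded convergence the first identity yields $nq_n\to0$. Therefore
\[
\E[u_{n-N^*}\one(N^*>n/2)]\le\max_{k>n/2}q_k\sum_{i\le n}u_i=o(n^{-1})\,O(n^{1-a})=o(u_n).
\]
On $\{N^*\le n/2\}$ the ratio $u_{n-N^*}/u_n$ is uniformly bounded, and it tends to one almost surely. So the two right sides in \eqref{eq:rec}, divided by $u_n$, tend to $1$ and to $P(L^*=l)$. The first limit says $q_n\sim u_n/n$, which gives \eqref{eq:ratio}. The quotient of the two gives $P(l_{(n)}=l+1)\to P(L^*=l)$.

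\medskip\noindent\textbf{The case $a=0$.} Here $\mu_i=\theta/i$ and $h_n=(\theta)_n/n!$, so \eqref{eq:ratio} holds. Weighting each cluster by $s$ replaces $\theta$ by $s\theta$, so $\E[s^{l_{(n)}}]=(s\theta)_n/(\theta)_n$. Thus $l_{(n)}$ is distributed as a sum of independent Bernoulli variables with means $\theta/(\theta+i)$, $0\le i<n$. Its mean is asymptotic to $\theta\log n$ and bounds its variance, and Chebyshev's inequality gives the limit.

\medskip\noindent\textbf{The case $a=-t<0$.} Now $G$ has a single block of $K\sim\mbox{Poisson}[\theta(1-p)^{-t}/t]$ atoms. Their counts are iid negative binomial, and $k$ of them total $n$ with probability $(tk)_n\,p^n(1-p)^{tk}/n!$. Hence, for a constant $C$ not depending on $k$ or $n$,
\begin{equation}\label{eq:joint}
P(K=k,\,N=n)=C\,\frac{(\theta/t)^k}{k!}\,\frac{(tk)_n}{n!}\,p^n .
\end{equation}
Let $\kappa_n\ge1$ denote $K$ conditioned on $N=n\ge1$. For $k\ge1$,
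\[
R_n(k):=\frac{P(\kappa_n=k+1)}{P(\kappa_n=k)}=\frac{\theta\,Q_n(k)}{t(k+1)},\qquad
Q_n(k):=\frac{(tk+t)_n}{(tk)_n}=\prod_{i=0}^{n-1}\Big(1+\frac{t}{tk+i}\Big).
\]
Both $R_n$ and $Q_n$ decrease in $k$. Writing $Q_n$ as a ratio of gamma functions shows that $Q_n(k)\sim(n/(tk))^t$ when $k\to\infty$ and $k=o(n)$.

Put $k_n=t^{-1}(\theta n^t)^{1/(1+t)}$. If $k\sim xk_n$ with $x>0$, then $R_n(k)\to x^{-(1+t)}$. By monotonicity, for each $\varepsilon\in(0,1/2)$ there is $\eta\in(0,1)$ such that, for large $n$, we have $R_n(k)\le\eta$ for $k\ge(1+\varepsilon)k_n$ and $R_n(k)\ge1/\eta$ for $1\le k\le(1-\varepsilon)k_n$. Summing two geometric series gives $P(|\kappa_n/k_n-1|>2\varepsilon)=O(\eta^{\varepsilon k_n})$. So $\kappa_n/k_n\to1$ in probability.

Given $K=k\ge2$ and $N=n$, a specified atom has count zero with probability $(tk-t)_n/(tk)_n=1/Q_n(k-1)$, and for $k=1$ this probability is zero. For $k\le2k_n$ it is at most $1/Q_n(\lceil2k_n\rceil)$, which tends to zero. Hence $\E[1-l_{(n)}/\kappa_n]\to0$, and $l_{(n)}/k_n\to1$ in probability, as claimed.

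Finally, for $n\ge2$, \eqref{eq:joint} gives $h_{n-1}/h_n=\E[n/(n-1+t\kappa_n)]$. Since $\kappa_n/n\to0$ in probability, bounded convergence gives \eqref{eq:ratio}.

\section{Large $n$ asymptotics for $M_{i,n}$}\label{app:m}

Applying \eqref{eq:deletei} $s$ times and dividing by $P(N=n)$ gives, for $n\ge is$,
\[
\E[M_{i,n}(M_{i,n}-1)\cdots(M_{i,n}-s+1)]=\lambda_i^s\,\frac{P(N=n-is)}{P(N=n)}=\mu_i^s\,\frac{h_{n-is}}{h_n}.
\]
By \eqref{eq:ratio} this tends to $\mu_i^s$ for every $a<1$. These are the factorial moments of $\mbox{Poisson}(\mu_i)$, which is determined by its moments. This completes the proof of Corollary~\ref{cor:asym}. \qed

\end{document}
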